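\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\Prob}{{\mathbb{P}}}
\newcommand{\Ind}{{\mathbb{I}}}
\newcommand{\G}{{\mathcal{G}}}
\newcommand{\Hc}{{\mathcal{H}}}
\newcommand{\Hb}{{\mathbb{H}}}
\newcommand{\Fb}{\bar{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CQFD}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newcommand{\pf}[1]{\noindent{\bf #1} $-$}
\newtheorem{Theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{Coro}{Corollary}
\newtheorem{Lem}{Lemma}

\begin{document}

\begin{center}
{\bf A BAIRE CATEGORY CRITERION FOR CONSISTENT ESTIMATION OF THE CONDITIONAL TAIL INDEX}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace*{4mm}
\noindent{\bf Abstract} $-$ The theory of conditional tail index estimation assumes that the slowly varying part of the tail behaves uniformly in the covariate. We determine what can be estimated without this assumption. Suppose only that the conditional distribution is continuous and of Pareto type at each point of a separable metric space. Then a functional of a continuous tail index can be consistently estimated for all dense designs if and only if it is continuous under pointwise convergence outside a meagre set. On a complete space, a Lipschitz index is thus estimable if its Lipschitz constant is known, and in general not otherwise. We also show that Stone's universal consistency theorem has no analogue for the tail index, even among infinitely differentiable distributions. When the index is constant, a window selected from the data restores the asymptotic normality of the Hill estimator, at the same rate as without covariate.

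\section{Introduction}

The basic model for a heavy-tailed response $Y$ observed with a covariate $x$ is
\begin{equation}\label{model}
\Fb(y,x)=1-F(y,x)=y^{-1/\gamma(x)}L(y,x),
\end{equation}
where $F(\cdot,x)$ is the conditional distribution function, $\gamma(x)>0$ is the conditional tail index and $L(\cdot,x)$ is slowly varying for each $x$. Two classical theorems suggest that~(\ref{model}) should be enough to estimate $\gamma$. Without covariate, the Hill estimator~\cite{hill} is consistent whatever the slowly varying function (Mason~\cite{mason}). With a covariate in $\R^p$, conditional expectations can be consistently estimated without any regularity (Stone~\cite{stone}).

The literature nevertheless asks for more. Gardes and Girard~\cite{gg} let $x$ range over an arbitrary metric space and estimate $\gamma(t)$ from the largest responses in a ball centered at $t$. Besides a second-order condition, they assume that the quantile $U(z,x)$ of order $1-1/z$ satisfies
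\begin{equation}\label{ggcond}
\sup_{z\ge z_0}\left|\frac{\log U(z,x)}{\log U(z,t)}-1\right|\le c\,d^{\alpha}(x,t).
\end{equation}
This restricts $L$ as well as $\gamma$, at all levels simultaneously. Related conditions are used for kernel and local Hill estimators~\cite{dgg,gs,ggs}, for dependent data~\cite{bladt}, in parametric tail index regression~\cite{wt}, and even when the index is constant~\cite{ehz}. To our knowledge, every available consistency theorem assumes some uniformity of this kind, or ties the tuning parameters to the unknown oscillations of $F$. Known lower bounds, such as~\cite{hw,novak}, concern uniform rates and do not say whether consistency itself requires such assumptions.

We answer this question. Our main result is a necessary and sufficient condition for a functional of $\gamma$ to be estimable when $F$ is merely continuous. It covers every class of continuous index functions on every separable metric space. On complete spaces it yields strongly consistent estimators over H\"older balls, with neither~(\ref{ggcond}) nor a second-order condition. Linear and shape-constrained models are covered too. These estimators search for windows, not necessarily containing $t$, all of whose sub-windows show the same tail. On the negative side, every method that is consistent for smooth models with exact Pareto tails fails, at most values of the covariate, for some smooth model with a constant index. The theorems of Mason and Stone therefore cannot be combined.

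Several of our tools are classical. Pointwise convergence of continuous functions implies a degree of uniformity on some open set; this goes back to Osgood~\cite{osgood} and Baire. Selecting the first hypothesis not yet refuted is an idea of Gold~\cite{gold} and Cover~\cite{cover}. General topological conditions for consistency, expressed on the space of distributions, are due to Le Cam and Schwartz~\cite{lcs} and Dembo and Peres~\cite{dp}. Our counterexamples are built by diagonalization against a given estimator, as in~\cite{ryabko}. Two of them hide noise in the fine structure of the covariate, a device used in~\cite{sp} for conditional independence testing.

The estimators are defined in Section~\ref{secdef} and the main results are stated in Section~\ref{secmain}. Section~\ref{secdisc} applies the criterion and discusses the assumptions. An explicit example is given in Section~\ref{secex}. All proofs are in Section~\ref{secproofs}.

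\section{Estimators based on selected windows}\label{secdef}

Let $(E,d)$ be a separable metric space and $x_1,x_2,\dots$ a nonrandom sequence in $E$. The responses $Y_1,Y_2,\dots$ are independent, $Y_i$ has distribution $F(\cdot,x_i)$, and the first $n$ are observed. Unless stated otherwise, (\ref{model}) holds at \emph{every} $x\in E$.

Recall that a subset of $E$ is \emph{meagre} if it is covered by countably many closed sets with empty interior. Its complement is then called \emph{residual}. The space $E$ is a \emph{Baire space} if no nonempty open set is meagre. Complete spaces and their open subsets are Baire spaces.

\paragraph{Selection rule.}
We call \emph{windows} the open balls $B_1,B_2,\dots$ with rational radius and center in a fixed countable dense set. Let $m_{n,l}$ be the number of $i\le n$ with $x_i\in B_l$. If $m_{n,l}\geq1$, put
$$
\hat S_{n,l}(y)=\frac1{m_{n,l}}\sum_{i\le n,\;x_i\in B_l}\Ind\{Y_i>y\},
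\qquad
r_{n,l}=3\left(\frac{\log(2l\,m_{n,l})}{m_{n,l}}\right)^{1/2},
$$
and otherwise put $r_{n,l}=\infty$. We regard $\hat S_{n,l}$ and $\Fb_x=\Fb(\cdot,x)$ as bounded functions on $[1,\infty)$, with the supremum norm $\|\cdot\|$.

A \emph{hypothesis} is a pair $(B,\Hc)$, where $B$ is a window and $\Hc$ is a closed set of such functions. It is \emph{valid} if $\Fb_x\in\Hc$ for all $x\in B$. It is \emph{rejected} at time $n$ if
$$
{\rm dist}(\hat S_{n,l},\Hc)>r_{n,l}\quad\mbox{for some window $B_l\subset B$ with $m_{n,l}\ge1$.}
$$
Given a nonempty open set $V$ and a countable family $\Hb$ of closed sets, enumerate once and for all the hypotheses with $B\subset V$ and $\Hc\in\Hb$. The hypothesis \emph{selected from $(V,\Hb)$} at time $n$ is the first one that is not rejected, or the first one if all are rejected.

\paragraph{Estimator of the index function.}
Suppose $\gamma$ is known to belong to a nonempty set $\G$ of positive continuous functions on $E$. For $i\ge1$, let $\Hb_i$ consist of the closed convex sets
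$$
\Hc(a,b,y_0)=\{S:\ y^{-1/a}\le S(y)\le y^{-1/b}\mbox{ for all }y\ge y_0\},
$$
with rational $0<a<b\le a+1/i$ and integer $y_0\ge e^{i^2}$. Say that $g\in\G$ \emph{agrees} with $(B,\Hc(a,b,y_0))$ if $a\le g\le b$ on $B$.

Let $V_1,V_2,\dots$ list each nonmeagre window infinitely often. At time $n$, select a hypothesis from $(V_i,\Hb_i)$ for each $i\le n$. Let $I_n\in\{0,\dots,n\}$ be the largest integer such that some $g\in\G$ agrees with the first $I_n$ selected hypotheses. We define $\hat\gamma_n$ to be such a function $g$. One choice is fixed in advance for each finite list of hypotheses, so that $\hat\gamma_n$ takes countably many values. If all windows are meagre, $\hat\gamma_n$ is a fixed element of $\G$.

\paragraph{Estimator of a constant index.}
Given $\rho<0$ and an integer $M\geq1$, let ${\cal K}_M$ be the set of functions $S$ for which there exist $c,\tau\in[1/M,M]$ with
$$
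|S(y)-cy^{-\tau}|\le My^{-\tau(1-\rho)}\quad\mbox{for all }y\ge1.
$$
This set is closed because $[1/M,M]^2$ is compact. Select a hypothesis from $(E,\{{\cal K}_M\}_{M\geq 1})$, and let $Z_{1,m}\le\dots\le Z_{m,m}$ be the ordered responses in its window. With $k=k(m)$, define
\begin{equation}\label{hill}
\hat\gamma_n^{\rm H}=\frac1k\sum_{i=1}^k\log\frac{Z_{m-i+1,m}}{Z_{m-k,m}},
\end{equation}
with an arbitrary value when this expression is undefined. This is the conditional Hill estimator of~\cite{gg}, except that the data choose both the center and the radius of the window.

These constructions serve to establish what is estimable. We make no claim about their finite-sample performance.

\section{Main results}\label{secmain}

We use three conditions.

\paragraph{Assumption on the conditional distribution.}
\begin{itemize}
\item[{\bf(A)}] The function $F(y,x)$ is continuous in each variable.
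\end{itemize}
We write ${\cal M}(\G)$ for the set of all $F$ satisfying~(\ref{model}) and {\bf(A)} with $\gamma\in\G$. No modulus of continuity of $F$ is given. The level at which $L(\cdot,x)$ starts to vary slowly may be unbounded on every ball.

\paragraph{Assumption on the design.}
\begin{itemize}
\item[{\bf(B)}] Every nonempty open set contains $x_i$ for infinitely many $i$.
\end{itemize}
An independent sample from a distribution with support $E$ satisfies {\bf(B)} almost surely. Our positive results thus apply to random designs by conditioning.

\paragraph{Assumption on the target.}
Let $T$ map $\G$ into a metric space $(\Theta,D)$. For instance, $T(\gamma)$ may be $\gamma(t)$, a regression coefficient, or $\gamma$ itself.
\begin{itemize}
\item[{\bf(C)}] If $\gamma,\gamma_1,\gamma_2,\ldots\in\G$ and $\gamma_j(x)\to\gamma(x)$ for all $x$ in a residual set, then $T(\gamma_j)\to T(\gamma)$.
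\end{itemize}
This condition involves neither the observations nor the slowly varying function. Our first result shows that it characterizes estimability.

\begin{Theo}\label{criterion}
The following statements are equivalent.
\begin{itemize}
\item[(i)] Condition {\bf(C)} holds.
\item[(ii)] For every design satisfying {\bf(B)} and every $F\in{\cal M}(\G)$, $T(\hat\gamma_n)\to T(\gamma)$ almost surely.
\item[(iii)] For every design satisfying {\bf(B)}, some estimator converges in probability to $T(\gamma)$ for all $F\in{\cal M}(\G)$.
\end{itemize}
Moreover, suppose that {\bf(C)} fails, that $(x_i')$ satisfies {\bf(B)}, and that $0<\eps_i\to0$. Then there is a design satisfying {\bf(B)}, with $d(x_i,x_i')<\eps_i$ for all $i$, for which no estimator of $T(\gamma)$ is consistent over ${\cal M}(\G)$.
\end{Theo}

The single estimator $\hat\gamma_n$ thus handles all estimable functionals. For one prescribed design, {\bf(C)} is sufficient but not always necessary. For example, $\gamma(t)$ is always estimable if $t$ is sampled infinitely often. Corollary~\ref{smooth} below gives a converse for smoothness classes that holds for all other designs.

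We next turn to Stone's setting. Here $E=[0,1]$, the covariates are independent and uniform, and an estimator is evaluated at a further independent uniform point $X$. Call a model \emph{smooth} if $Y\ge1$ and $\Fb$ is $C^\infty$ on $[1,\infty)\times[0,1]$. Call it \emph{regular} if, in addition, there is $y_0$ such that
\begin{equation}\label{exact}
\Fb(y,x)=c(x)\,y^{-1/\gamma(x)}\quad\mbox{for all $y\ge y_0$ and all $x$,}
\end{equation}
with $c(x)>0$. Regular models satisfy~(\ref{ggcond}) and have no second-order bias.

\begin{Theo}\label{nostone}
Let $\theta>1$, $\eps\in(0,1)$, and let $\tilde\gamma_n(\cdot)$ be any estimator.
\begin{itemize}
\item[(a)] Suppose that $\tilde\gamma_n(X)-\gamma(X)\to0$ in probability for every regular model with $1\le\gamma\le\theta$. Then there are a smooth model and integers $n_j\to\infty$ such that, for every $x$, $y\Fb(y,x)$ is a positive constant for large $y$, so that $\gamma\equiv1$, and
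$$
\liminf_{j\to\infty}\Prob\big(|\tilde\gamma_{n_j}(X)-\theta|\le1/j\big)\ge1-\eps .
$$
\item[(b)] Suppose only that $\tilde\gamma_n(X)\to\theta$ in probability for every regular model with $\gamma\equiv\theta$. Then the same conclusion holds with ``every $x$'' replaced by ``almost every $x$'', and the probability tends to one.
\end{itemize}
\end{Theo}

Part (a) rules out a universally consistent estimator, however its tuning parameters are chosen. Part (b) shows that the assumptions behind Theorem~\ref{criterion} are tight. A constant index on $[0,1]$ satisfies {\bf(C)}, so it is estimable when~(\ref{model}) holds everywhere. If an unknown null set of exceptions is allowed, even the values $1$ and $\theta$ cannot be told apart. Redefining $F$ on that null set shows that continuity in $x$ cannot be replaced by measurability.

For a constant index, dropping uniformity does not affect the rate of convergence.

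\begin{Theo}\label{clt}
Suppose {\bf(A)} and {\bf(B)} hold, $E$ is not meagre and $\gamma$ is constant. Suppose also that, for each $x\in E$, there is $c(x)>0$ with
\begin{equation}\label{hall}
\Fb(y,x)=c(x)\,y^{-1/\gamma}\big(1+O(y^{\rho/\gamma})\big)\quad\mbox{as }y\to\infty,
\end{equation}
where the $O$ term may depend on $x$ in an arbitrary way. If $k(m)\to\infty$ and $k(m)^{1/2}(m/k(m))^{\rho}\to0$ as $m\to\infty$, then
$$
k^{1/2}\big(\hat\gamma_n^{\rm H}-\gamma\big)\stackrel{d}{\longrightarrow}{\cal N}(0,\gamma^2).
$$
\end{Theo}

The proof shows that the selected window is eventually a fixed one. For a random design, $m/n$ therefore has a positive limit, and one obtains the rate $n^{-\rho/(1-2\rho)}\eta_n$ with $\eta_n\to0$ arbitrarily slowly. Up to $\eta_n$, this is the optimal rate without covariate~\cite{hw}. The counterexample of Theorem~\ref{nostone}(a) satisfies~(\ref{hall}) for every $\rho<0$, so Theorem~\ref{clt} applies to it.

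\section{Discussion on the choice of the model}\label{secdisc}

\subsection{Smoothness classes}

A \emph{modulus} is a continuous, concave, nondecreasing function on $[0,\infty)$ that vanishes exactly at $0$. For a nonempty family $\Omega$ of moduli, let $\G(\Omega)$ be the set of positive functions $\gamma$ such that, for some $\omega\in\Omega$, $|\gamma(x)-\gamma(x')|\le\omega(d(x,x'))$ for all $x,x'$. Consider the condition
\begin{equation}\label{equi}
\lim_{h\to0}\ \sup_{\omega\in\Omega}\omega(h)=0 .
\end{equation}

\begin{Coro}\label{smooth}
Let $\G=\G(\Omega)$, suppose {\bf(B)} holds, and let $t$ be a nonisolated point of $E$.
\begin{itemize}
\item[(a)] If~(\ref{equi}) holds and $E$ is a Baire space, then, for every $F\in{\cal M}(\G)$, almost surely $\hat\gamma_n\to\gamma$ uniformly on compact sets.
\item[(b)] The functional $\gamma(t)$ satisfies {\bf(C)} if and only if~(\ref{equi}) holds and no ball centered at $t$ is meagre.
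\end{itemize}
Suppose further that $x_i=t$ for only finitely many $i$.
\begin{itemize}
\item[(c)] If~(\ref{equi}) fails, no estimator of $\gamma(t)$ is consistent over ${\cal M}(\G)$.
\item[(d)] For any estimator $\tilde\gamma_n(t)$ and any positive $\delta_n\to0$, there is $F\in{\cal M}(\G)$, with each $L(\cdot,x)$ eventually constant, for which $(\tilde\gamma_n(t)-\gamma(t))/\delta_n$ is not bounded in probability.
\end{itemize}
\end{Coro}

By (b), an index in a given H\"older ball is estimable at every point, for all designs satisfying {\bf(B)}, exactly when $E$ is a Baire space. The dimension of $E$ plays no role. By (c), adaptation to the radius of the ball is impossible even at the level of consistency. By (d), no rate can be added to (a).

Integrating the error does not avoid (c). If~(\ref{equi}) fails and $\theta>1$ is close enough to one, then by concavity $\G(\Omega)$ contains all Lipschitz functions with values in $[1,\theta]$. On $[0,1]$, Theorem~\ref{nostone}(a) then applies.

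\subsection{Linear and shape-constrained models}

Condition {\bf(C)} can hold without equicontinuity. Let $\psi$ be a known homeomorphism from $\R$ onto $(0,\infty)$.

\begin{Coro}\label{linear}
Suppose {\bf(A)} and {\bf(B)} hold, with $\gamma\in\G$. In each of the following cases, almost surely $\hat\gamma_n(t)\to\gamma(t)$ for all $t\in E$.
\begin{itemize}
\item[(a)] $E$ is a separable Banach space or a closed subset of $\R^p$, and $\G$ consists of the functions $\psi\circ f$ with $f$ continuous and affine.
\item[(b)] $E$ is an open interval and $\G$ consists of the positive, continuous, nondecreasing functions.
\item[(c)] $E$ is an open convex subset of $\R^p$ and $\G$ consists of the positive convex functions.
\end{itemize}
\end{Coro}

Case (a) includes the tail index regression model of~\cite{wt} and its functional version, with no bound on the coefficients. In contrast, {\bf(C)} fails for $\gamma(t)$ over polynomials of unknown degree on $[0,1]$, as the sequence $1+(1-(x-t)^2)^j$ shows.

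\subsection{Correcting a moving window estimator}

Consistency without~(\ref{ggcond}) can be obtained at no asymptotic cost when the usual conditions do hold. Fix $t$ and a known modulus $\omega$ such that $|\gamma(x)-\gamma(t)|\le\omega(d(x,t))$. Let $\tilde\gamma_n(t)$ be any estimator, for instance one of those in~\cite{gg}.

For $i\geq1$, let $(B_l,\Hc(a,b,y_0))$ be the hypothesis selected from $(B(t,e^{-i}),\Hb_i)$, where $B(t,h)$ is the open ball of center $t$ and radius $h$. Put
$$
J_{n,i}=\big[a-\omega(e^{-i})-2/i,\ b+\omega(e^{-i})+2/i\big]\quad\mbox{if }4r_{n,l}\le y_0^{-1/a},
$$
and $J_{n,i}=\R$ otherwise. Let $\Pi_{n,i}$ be the projection onto $J_{n,i}$. For integers $q_n\to\infty$, define
$$
\check\gamma_n(t)=\Pi_{n,1}\circ\Pi_{n,2}\circ\dots\circ\Pi_{n,q_n}\big(\tilde\gamma_n(t)\big).
$$

\begin{prop}\label{safe}
Suppose {\bf(A)} and {\bf(B)} hold and no ball centered at $t$ is meagre. Then $\check\gamma_n(t)\to\gamma(t)$ almost surely. Suppose in addition that, for some $c,\alpha>0$,
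\begin{equation}\label{unif}
\left|\frac{\log\Fb(y,x)}{\log y}+\frac1{\gamma(t)}\right|\le c\left(d^\alpha(x,t)+\frac1{\log y}\right)
\end{equation}
for all $x$ near $t$ and all $y$ above a fixed level. Then, almost surely for large $n$,
$$
|\check\gamma_n(t)-\gamma(t)|\le|\tilde\gamma_n(t)-\gamma(t)|,
$$
and $\check\gamma_n(t)=\tilde\gamma_n(t)$ whenever $|\tilde\gamma_n(t)-\gamma(t)|\le1/q_n$.
\end{prop}

The assumptions of~\cite{gg} imply~(\ref{unif}). Indeed, their second-order condition gives $\log U(z,t)=\gamma(t)\log z+O(1)$, and it suffices to combine this with~(\ref{ggcond}) and invert. If $q_n$ grows slowly enough, $\check\gamma_n(t)$ then keeps any rate and limit distribution that $\tilde\gamma_n(t)$ has.

\subsection{The role of heavy tails}

The selection rule works because power bounds on a tail are preserved under mixing. For bounded tails the situation is different, and even a constant index cannot be estimated.

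\begin{prop}\label{bounded}
Let the $x_i$ be distinct and $Y_i=f(x_i)+\xi_i$. Here $f$ is an unknown continuous function, and the $\xi_i$ are independent with a common unknown continuous distribution whose extreme-value index is $-1$ or $-1/2$. No estimator of this index is consistent.
\end{prop}

\section{Illustration on an explicit model}\label{secex}

Let $E=[0,1]$ with independent uniform covariates. For $y\geq 1$, put $\Fb(y,0)=1/y$ and, for $x>0$,
$$
\Fb(y,x)=\frac{1-\pi(x)}{y}+\pi(x)\min\left(\frac1{\sqrt y},\frac{e^{1/x}}{y}\right),
\qquad \pi(x)=\frac1{1+|\log x|}.
$$
Condition {\bf(A)} holds, and $y\Fb(y,x)$ is constant for $y\ge e^{2/x}$. Hence $\gamma\equiv1$. Near the origin, however, a small fraction of the responses follows a heavier tail over a very long range.

\begin{prop}\label{example}
Let $h=n^{-\beta}$ with $0<\beta<1$, and let $k\to\infty$ with $k=o(nh/\log^2n)$. The Hill estimator computed with this $k$ from the responses with $x_i\le h$ converges in probability to $2$.
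\end{prop}

The moving window estimator of $\gamma(0)$ is thus stable, at the wrong value, over this whole range of tuning parameters. The estimator~(\ref{hill}) eventually uses a fixed window on which the expansion~(\ref{hall}) is uniform, and it is asymptotically normal around $1$.

\section{Proofs}\label{secproofs}

We repeatedly use the following fact. If two distribution functions agree up to $y$, their total variation distance is at most their common tail probability at $y$. For independent observations, these bounds add up.

\subsection{Preliminary results}

Write $S_{n,l}=\E\hat S_{n,l}$. This is a convex combination of functions $\Fb_x$ with $x\in B_l$.

\begin{Lem}\label{bands}
Under {\bf(B)}, almost surely for all large $n$,
\begin{equation}\label{good}
\|\hat S_{n,l}-S_{n,l}\|\le r_{n,l}\quad\mbox{for all $l$ with $m_{n,l}\ge1$.}
\end{equation}
\end{Lem}

\pf{Proof} Consider the first $m$ responses with covariate in $B_l$. Let $\Delta_{m,l}$ be the uniform distance between their empirical distribution function and its mean. Apply Hoeffding's inequality at the quantiles of order $1/m,\dots,(m-1)/m$ of this mean. Monotonicity between these points gives
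$$
\Prob(\Delta_{m,l}>u+1/m)\le2me^{-2mu^2}.
$$
For $u^2=2\log(2lm)/m$, we have $u+1/m\le3(\log(2lm)/m)^{1/2}$, and the bound $2m(2lm)^{-4}$ is summable over $(m,l)$. Hence, almost surely, only finitely many pairs $(m,l)$ are exceptional. Since $m_{n,l}\to\infty$ for each $l$, none of them is of the form $(m_{n,l},l)$ once $n$ is large. \CQFD

The next lemma is the source of all our positive results.

\begin{Lem}\label{select}
Suppose {\bf(A)} and {\bf(B)} hold. Let $V$ be a nonmeagre open set and $\Hb$ a countable family of closed sets such that:
\begin{itemize}
\item[(i)] each $\Fb_x$ belongs to some $\Hc\in\Hb$;
\item[(ii)] each $\Hc\in\Hb$ contains the convex combinations of those $\Fb_x$ that it contains.
\end{itemize}
Then a valid hypothesis $(B,\Hc)$ with $B\subset V$ and $\Hc\in\Hb$ exists, and no such hypothesis is rejected when~(\ref{good}) holds. Almost surely for large $n$, the hypothesis selected from $(V,\Hb)$ is the first valid one.
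\end{Lem}

\pf{Proof} Pointwise convergence of distribution functions to a continuous distribution function is uniform. Thus {\bf(A)} makes $x\mapsto\Fb_x$ continuous for $\|\cdot\|$. The sets $C_\Hc=\{x:\Fb_x\in\Hc\}$ are therefore closed, and they cover $E$ by (i). Since $V$ is not meagre, the closure of some $C_\Hc\cap V$ has a nonempty interior $W$. Then $W\subset C_\Hc$ and $W\cap V\ne\emptyset$. Any window $B\subset W\cap V$ gives a valid hypothesis.

If $(B,\Hc)$ is valid and $B_l\subset B$, then $S_{n,l}\in\Hc$ by (ii). So $(B,\Hc)$ is not rejected when~(\ref{good}) holds.

If $(B,\Hc)$ is not valid, there is $x\in B$ with $\delta={\rm dist}(\Fb_x,\Hc)>0$. Choose a window $B_l\subset B$ such that $\|\Fb_{x'}-\Fb_x\|\le\delta/2$ for all $x'\in B_l$. Under~(\ref{good}),
$$
{\rm dist}(\hat S_{n,l},\Hc)\ge\delta/2-r_{n,l},
$$
which exceeds $r_{n,l}$ for large $n$. Only finitely many hypotheses precede the first valid one, so Lemma~\ref{bands} completes the proof. \CQFD

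The last lemma builds a model that imitates each member of a sequence of index functions in turn.

\begin{Lem}\label{diag}
Let $\gamma,\gamma_1,\gamma_2,\dots$ be positive continuous functions. Let $N_1\subset N_2\subset\cdots$ be closed sets, each containing $x_i$ for only finitely many $i$, and suppose that $\gamma_j\to\gamma$ pointwise outside $N=\bigcup_jN_j$. Suppose that, for each $j$, an estimator $\tilde T_n$ converges in probability to $\theta_j\in\Theta$ under every model with index $\gamma_j$ satisfying {\bf(A)} and~(\ref{exact}).

Then, for any $\zeta_j>0$ and integers $\nu_j$, there are $F\in{\cal M}(\{\gamma\})$ and $n_j\ge\nu_j$ such that
$$
\Prob_F\big(D(\tilde T_{n_j},\theta_j)\le\zeta_j\big)\to1 .
$$
If each $x\notin N$ satisfies $\gamma_j(x)=\gamma(x)$ for large $j$, then each $L(\cdot,x)$ is eventually constant.
\end{Lem}

\pf{Proof} We take $\Fb(e^s,x)=\exp(-\int_0^s\lambda(u,x)du)$ for $s\ge0$, with
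$$
\lambda(u,x)=\begin{cases}
1/\gamma(x)&\mbox{if }u_j\le u<v_j,\\
\chi_j(x)/\gamma_j(x)+(1-\chi_j(x))/\gamma(x)&\mbox{if }v_j\le u<u_{j+1}.
\end{cases}
$$
The levels $0=u_1<v_1<u_2<\cdots$ and the continuous functions $\chi_j:E\to[0,1]$ are chosen by induction.

Suppose $\lambda$ is defined up to $u_j$. First choose $v_j\ge u_j+1$ so large that
\begin{equation}\label{tv1}
\sum_{i:\,x_i\in N_j}\Fb(e^{v_j},x_i)\le1/j.
\end{equation}
This is possible because the sum has finitely many terms. Let $F_j$ be the model obtained by using $\lambda$ up to $v_j$ and $1/\gamma_j(x)$ from then on. It has index $\gamma_j$ and satisfies {\bf(A)} and~(\ref{exact}). Hence there is $n_j\ge\nu_j$ with
$$
\Prob_{F_j}\big(D(\tilde T_{n_j},\theta_j)\le\zeta_j\big)\ge1-1/j.
$$
Next choose $u_{j+1}>v_j$ such that
\begin{equation}\label{tv2}
\sum_{i\le n_j}\Fb_j(e^{u_{j+1}},x_i)\le1/j.
\end{equation}
Finally, let $\chi_j$ vanish on $N_j$ and equal one at those of $x_1,\dots,x_{n_j}$ that lie outside $N_j$.

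For $i\le n_j$, the functions $F(\cdot,x_i)$ and $F_j(\cdot,x_i)$ agree up to $e^{v_j}$ if $x_i\in N_j$, and up to $e^{u_{j+1}}$ otherwise. By~(\ref{tv1}) and~(\ref{tv2}), the event $\{D(\tilde T_{n_j},\theta_j)\le\zeta_j\}$ has probability at least $1-3/j$ under $F$.

The model $F$ satisfies {\bf(A)} by construction. If $x\in N$, then $\chi_j(x)=0$ for large $j$. If $x\notin N$, then $\gamma_j(x)\to\gamma(x)$. In both cases $\lambda(u,x)\to1/\gamma(x)$ as $u\to\infty$, so that
$$
L(y,x)=\exp\int_0^{\log y}\big(1/\gamma(x)-\lambda(u,x)\big)du
$$
is slowly varying. Under the additional assumption, the integrand eventually vanishes. \CQFD

\subsection{Proofs of main results}

\pf{Proof of Theorem~\ref{criterion}} We first prove that (i) implies (ii). If all windows are meagre, the empty set is residual and {\bf(C)} forces $T$ to be constant. We may therefore exclude this case.

By~(\ref{model}), $\log\Fb(y,x)/\log y\to-1/\gamma(x)$ for every $x$. Each $\Fb_x$ thus belongs to a member of $\Hb_i$, and these members are convex. Lemma~\ref{select} applies to $(V_i,\Hb_i)$. Let $(W_i,\Hc(a_i,b_i,y_i))$ be the first valid hypothesis. Letting $y\to\infty$ in its definition gives $a_i\le\gamma\le b_i$ on $W_i$.

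Almost surely, for each $i$ and all large $n$, the first $i$ selected hypotheses are these valid ones. Since $\gamma\in\G$ agrees with them, $I_n\ge i$, and $\hat\gamma_n$ agrees with them too. Hence
$$
\sup_{x\in W_i}|\hat\gamma_n(x)-\gamma(x)|\le b_i-a_i\le1/i\quad\mbox{for all large }n.
$$
It follows that, almost surely, $\hat\gamma_n\to\gamma$ at every point of $R=\bigcap_{q}\bigcup_{i\ge q}W_i$.

Let $O$ be the union of the meagre windows. It is open and meagre. Every window is either contained in $O$ or equal to $V_i$ for arbitrarily large $i$, and $W_i\subset V_i$. So each open set $O\cup\bigcup_{i\ge q}W_i$ is dense. Their intersection $O\cup R$ is residual, and hence so is $R$. Condition {\bf(C)} now gives $T(\hat\gamma_n)\to T(\gamma)$ almost surely.

Clearly (ii) implies (iii). It remains to prove the last assertion, which shows that (iii) implies (i). Suppose {\bf(C)} fails. After extracting a subsequence, we have $\gamma,\gamma_j\in\G$, a number $\zeta>0$, and increasing closed sets $N_j$ with empty interior, such that $\gamma_j\to\gamma$ outside $\bigcup_jN_j$ and $D(T(\gamma_j),T(\gamma))\ge2\zeta$ for all $j$.

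Choose $x_i\notin N_i$ with $d(x_i,x_i')<\eps_i$. This design satisfies {\bf(B)} because $\eps_i\to0$, and $x_i\in N_j$ is possible only for $i<j$. Suppose $\tilde T_n$ is consistent over ${\cal M}(\G)$, and apply Lemma~\ref{diag} with $\theta_j=T(\gamma_j)$, $\zeta_j=\zeta$ and $\nu_j=j$. We obtain a model with index $\gamma$ under which $\Prob(D(\tilde T_{n_j},T(\gamma))\ge\zeta)\to1$, a contradiction. \CQFD

\pf{Proof of Theorem~\ref{nostone}} We describe a model by $G(s,x)=\Fb(e^s,x)$, $s\ge0$, and write $g=-\partial G/\partial s$. We prove (a) first.

We construct regular models $G_j$ with index one, increasing sample sizes $n_j$, increasing levels $s_j$, and increasing closed sets $A_j$ of Lebesgue measure at most $\eps(1-2^{-j})$. Start with $G_0(s,x)=e^{-s}$, $n_0=1$, $s_0=0$ and $A_0=\emptyset$. At stage $j$, put $\eta=\eps2^{-j}$. Choose $s_j\ge s_{j-1}+1$ such that $G_{j-1}(s,x)=c(x)e^{-s}$ for $s\ge s_j$ and
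\begin{equation}\label{invisible}
n_{j-1}\sup_xG_{j-1}(s_j,x)\le1/j .
\end{equation}

\emph{Step 1: a heavier tail.} Choose a $C^\infty$ function $\gamma_j$ with values in $[1,\theta]$, equal to $1$ on $A_{j-1}$ and to $\theta$ outside a set of measure at most $\eps$. Put $\kappa=1-1/\gamma_j$.

Let $\Lambda$ be a convex $C^\infty$ function that vanishes on $(-\infty,0]$, has derivative one on some interval $[w,\infty)$, and satisfies
\begin{equation}\label{slow}
\Lambda(s)\ge\theta\quad\mbox{whenever}\quad\Lambda'(s)\ge\eta/2.
\end{equation}
Starting from any $\Lambda$ with the other properties, (\ref{slow}) is obtained by replacing $\Lambda(s)$ with $C\Lambda(s/C)$ for $C$ large. For $s_j+w\le v\le\infty$, define
$$
\Lambda_v(s)=\Lambda(s-s_j)-\Lambda(s-v),\qquad
G^v(s,x)=G_{j-1}(s,x)\,e^{\kappa(x)\Lambda_v(s)},
$$
where $\Lambda(-\infty)=0$. Then $0\le\Lambda_v'\le1$ and $g^v=g_{j-1}(1-\kappa\Lambda_v')e^{\kappa\Lambda_v}$. We claim that
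\begin{equation}\label{lower}
g^v\ge(1-\eta/2)\,g_{j-1}.
\end{equation}
This is clear where $\Lambda_v'\le\eta/2$. Elsewhere, $\Lambda_v(s)\ge\Lambda(\min(s,v)-s_j)\ge\theta$ by~(\ref{slow}). In that case, (\ref{lower}) follows from $(1-\kappa)e^{\kappa\theta}\ge1$, which holds because $-\log(1-\kappa)\le\kappa/(1-\kappa)\le\kappa\theta$.

Each $G^v$ is therefore a regular model. Its index is $\gamma_j$ if $v=\infty$. It is one if $v<\infty$, since $\Lambda_v$ is then eventually constant. By assumption, there is $n_j>n_{j-1}$ such that the event
$$
{\cal E}_j=\{|\tilde\gamma_{n_j}(X)-\theta|\le1/j\}
$$
has probability at least $1-\eps-1/j$ under $G^\infty$. Fix a finite $v$ with $n_j\sup_xG^\infty(v,x)\le1/j$. As $G^v=G^\infty$ for $s\le v$, the probability of ${\cal E}_j$ under $G^v$ is at least $1-\eps-2/j$.

\emph{Step 2: concentrating the change on a small set.} Let $\phi$ be a $C^\infty$ function of period one, with $0\le\phi\le2/\eta$, $\int_0^1\phi=1$ and $\phi=0$ on $[\eta,1]$. For an integer $K\geq 1$, put
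$$
G_j(s,x)=G_{j-1}(s,x)+\phi(Kx)\big(G^v(s,x)-G_{j-1}(s,x)\big).
$$
By~(\ref{lower}), $g_j\ge0$. Also $G_j(0,x)=1$ and $G_j\ge G_{j-1}$. So $G_j$ is a regular model with index one.

Expand the product of the $n_j$ densities in the probability of ${\cal E}_j$ under $G_j$, and integrate out the responses and $X$. The result is
$$
\sum_{I\subset\{1,\dots,n_j\}}\int_{[0,1]^{n_j}}f_I(x_1,\dots,x_{n_j})\prod_{i\in I}\phi(Kx_i)\,dx,
$$
where the $f_I$ are integrable and do not depend on $K$. By the Riemann--Lebesgue lemma for periodic functions, each integral tends to $\int f_I$ as $K\to\infty$. The sum of these limits is the probability of ${\cal E}_j$ under $G^v$. We can thus fix $K$ so that ${\cal E}_j$ has probability at least $1-\eps-3/j$ under $G_j$. Finally, put
$$
A_j=A_{j-1}\cup A_j',\qquad A_j'=\{x\in[0,1]:\ Kx\bmod1\in[0,\eta]\}.
$$
The set $A_j'$ is closed and has measure $\eps2^{-j}$, which completes the induction.

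\emph{Step 3: the limit.} Since $G_{j+1}=G_j$ for $s\le s_{j+1}$, the limit $G=\lim G_j$ exists and equals $G_j$ for $s\le s_{j+1}$. By~(\ref{invisible}), $G(s,x)\to0$ as $s\to\infty$, so $G$ is a smooth model. Again by~(\ref{invisible}), ${\cal E}_j$ has probability at least $1-\eps-4/j$ under $G$.

The functions $G_j(\cdot,x)$ and $G_{j-1}(\cdot,x)$ can differ only if $x\in A_j'$ and $\kappa(x)\ne0$, hence only if $x\in A_j\setminus A_{j-1}$. For each $x$, this happens at most once. So $G(\cdot,x)=G_j(\cdot,x)$ for some $j$, and (a) is proved.

For (b), take $\gamma_j\equiv\theta$ in Step 1. The term $\eps$ then disappears from the probability bounds. By the Borel--Cantelli lemma, almost every $x$ belongs to only finitely many sets $A_j'$. For such $x$, again $G(\cdot,x)=G_j(\cdot,x)$ for some $j$. \CQFD

\pf{Proof of Theorem~\ref{clt}} By~(\ref{hall}), each $\Fb_x$ belongs to some ${\cal K}_M$, necessarily with $\tau=1/\gamma$. For fixed $\tau$, the condition defining ${\cal K}_M$ is preserved by convex combinations. By Lemma~\ref{select}, the selected hypothesis is almost surely eventually equal to a nonrandom valid pair $(B,{\cal K}_M)$. It therefore suffices to study~(\ref{hill}) on the fixed window $B$, where $m\to\infty$.

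Sums below run over the $i\le n$ with $x_i\in B$. Let $c_n\in[1/M,M]$ be the average of the $c(x_i)$, and define $u_n\to\infty$ by $mc_ne^{-u_n/\gamma}=k$. Put
$$
Q_n(v)=\frac1k\sum_i\Ind\{Y_i>e^{u_n+v}\},\qquad
\Delta_n=\log Z_{m-k,m}-u_n .
$$
There are almost surely no ties, so
\begin{equation}\label{repr}
Q_n(\Delta_n)=1,\qquad
\hat\gamma_n^{\rm H}=\int_0^\infty Q_n(v)dv-\int_0^{\Delta_n}Q_n(v)dv .
\end{equation}
Validity of $(B,{\cal K}_M)$ gives, uniformly in $v\ge-1$,
\begin{equation}\label{mean}
\E Q_n(v)=e^{-v/\gamma}\big(1+O((m/k)^\rho)\big)=e^{-v/\gamma}\big(1+o(k^{-1/2})\big).
\end{equation}
Moreover ${\rm var}\,Q_n(v)\le\E Q_n(v)/k$. Chebyshev's inequality at $v=\pm Ck^{-1/2}$ shows that $\Delta_n=O_{\rm P}(k^{-1/2})$.

For fixed $w$, the variable $k^{1/2}(Q_n(wk^{-1/2})-Q_n(0))$ has mean $-w/\gamma+o(1)$ and variance $O(k^{-1/2})$. It thus converges in probability to $-w/\gamma$. By monotonicity, the convergence is uniform on compact sets. Taking $w=k^{1/2}\Delta_n$ yields
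$$
\Delta_n=\gamma(Q_n(0)-1)+o_{\rm P}(k^{-1/2}).
$$
The last integral in~(\ref{repr}) is $\Delta_n(1+o_{\rm P}(1))$. Therefore
$$
k^{1/2}(\hat\gamma_n^{\rm H}-\gamma)=k^{-1/2}\sum_i\xi_{i,n}+o_{\rm P}(1),
\qquad \xi_{i,n}=(\log Y_i-u_n-\gamma)\Ind\{Y_i>e^{u_n}\}.
$$
Integrating~(\ref{mean}) gives $\sum_i\E\xi_{i,n}=o(k^{1/2})$, $\sum_i\E\xi_{i,n}^2\sim k\gamma^2$ and $\sum_i\E|\xi_{i,n}|^3=O(k)$. Each $\E\xi_{i,n}$ is $O(k/m)$, uniformly in $i$, so $\sum_i(\E\xi_{i,n})^2=o(k)$. Lyapunov's theorem concludes the proof. \CQFD

\pf{Proof of Corollary~\ref{smooth}} Under~(\ref{equi}), $\G$ is equicontinuous. In a Baire space, residual sets are dense. Convergence of an equicontinuous sequence on a dense set to a continuous limit is uniform on compact sets. Since $\hat\gamma_n\to\gamma$ on a residual set by the proof of Theorem~\ref{criterion}, (a) follows. Likewise, if no ball centered at $t$ is meagre, every residual set has points arbitrarily close to $t$. This gives the sufficiency in (b).

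For $\omega\in\Omega$ and $\delta>0$, define
$$
\gamma_{\omega,\delta}(x)=1+\big(\delta-\omega(d(x,t))\big)_+ .
$$
This function belongs to $\G$ because $\omega$ is subadditive, and its value at $t$ is $1+\delta$. If $B(t,h)$ is meagre, then $\gamma_{\omega,\omega(h)}=1$ on a residual set, so {\bf(C)} fails.

If~(\ref{equi}) fails, there are $\delta>0$ and $\omega_j\in\Omega$ with $\omega_j(1/j)\ge\delta$. Then $\gamma_j=\gamma_{\omega_j,\delta}$ tends to one outside the meagre set $\{t\}$, while $\gamma_j(t)=1+\delta$. This completes (b). Part (c) follows from Lemma~\ref{diag} with $N_j=\{t\}$, $\zeta_j=\delta/2$ and $\nu_j=j$.

For (d), fix $\omega\in\Omega$ and take $\gamma_j=\gamma_{\omega,\omega(1/j)}$, $\theta_j=\gamma_j(t)$ and $N_j=\{t\}$. If the consistency assumption of Lemma~\ref{diag} fails, the model on which it fails proves (d). Otherwise, apply the lemma with $\zeta_j=\omega(1/j)/2$ and with $\nu_j\ge j$ such that $\delta_n\le\zeta_j/j$ for $n\ge\nu_j$. In the resulting model, $\gamma\equiv1$, each $L(\cdot,x)$ is eventually constant, and $|\tilde\gamma_{n_j}(t)-1|\ge j\delta_{n_j}$ with probability tending to one. \CQFD

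\pf{Proof of Corollary~\ref{linear}} In each case $E$ is a Baire space, and almost surely $\hat\gamma_n\to\gamma$ on a residual, hence dense, set $R$.

In (a), the affine functions $\psi^{-1}\circ\hat\gamma_n$ converge to $\psi^{-1}\circ\gamma$ on $R$, and thus at every point of $E$ in the affine hull of $R$. If $E\subset\R^p$, this hull is closed and so contains $E$. If $E$ is a Banach space, the residual sets $R$ and $2t-R$ intersect, so every $t$ is the midpoint of two points of $R$.

In (b), bound $\hat\gamma_n(t)$ by its values at points of $R$ on either side of $t$, and use the continuity of $\gamma$.

In (c), finite convex functions that converge on a dense subset of an open convex set converge everywhere to a continuous function (\cite{rock}, Theorem~10.8). This function equals $\gamma$ on $R$, hence on $E$. \CQFD

\pf{Proof of Proposition~\ref{safe}} Fix $i$. By Lemma~\ref{select}, almost surely for large $n$ the $i$th selected hypothesis is a fixed valid one, and $4r_{n,l}\le y_0^{-1/a}$. Since $a\le\gamma\le b$ on $B_l\subset B(t,e^{-i})$, we get
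\begin{equation}\label{contain}
[\gamma(t)-1/i,\ \gamma(t)+1/i]\subset J_{n,i},
\end{equation}
and $J_{n,i}$ has length at most $5/i+2\omega(e^{-i})$.

Projection onto an interval containing $\gamma(t)$ does not increase the distance to $\gamma(t)$. For large $n$, this applies to $\Pi_{n,i-1},\dots,\Pi_{n,1}$, so that $|\check\gamma_n(t)-\gamma(t)|\le5/i+2\omega(e^{-i})$. This proves consistency.

Now assume~(\ref{unif}). It suffices to show that, almost surely for large $n$, (\ref{contain}) holds for all $i$ at once. Suppose that~(\ref{good}) holds and $J_{n,i}\ne\R$. By Lemma~\ref{select}, the selected hypothesis is not rejected. So $S_{n,l}(y_0)$ is within $2r_{n,l}$ of $[y_0^{-1/a},y_0^{-1/b}]$, and
$$
\tfrac12\,y_0^{-1/a}\le S_{n,l}(y_0)\le2\,y_0^{-1/b}.
$$
On the other hand, $\log y_0\ge i^2$ and $B_l\subset B(t,e^{-i})$, so~(\ref{unif}) gives
$$
\frac{\log S_{n,l}(y_0)}{\log y_0}=-\frac1{\gamma(t)}+O(i^{-2})\quad\mbox{as }i\to\infty,
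$$
with a constant depending only on $F$. Hence $a\le\gamma(t)+O(i^{-2})$ and $b\ge\gamma(t)-O(i^{-2})$. This proves~(\ref{contain}) for all $i\ge i_0$, where $i_0$ does not depend on $n$. The finitely many $i<i_0$ are covered by the first part of the proof. \CQFD

\pf{Proof of Proposition~\ref{bounded}} Let $W_i,W_i'$ be independent uniform variables on $[0,1]$. The index of $W_i$ is $-1$. For $0<\eta<1$, the index of $W_i+\eta W_i'$ is $-1/2$, since $\Prob(W_i+\eta W_i'>1+\eta-w)=w^2/(2\eta)$ for $0\le w\le\eta$.

Suppose $\tilde\gamma_n$ is consistent. Start with $f_0=0$ and $n_0=1$, and at stage $j$ put $\eta_j=2^{-j}/n_{j-1}$. Choose $n_j>n_{j-1}$ such that $\Prob(\tilde\gamma_{n_j}>-3/4)\ge1-1/j$ when $Y_i=f_{j-1}(x_i)+W_i+\eta_jW_i'$. By Fubini's theorem, the same bound holds when $W_1',\dots,W_{n_j}'$ are replaced by suitable constants $w_i\in[0,1]$. Let $\chi_j:E\to[0,1]$ be continuous with $\chi_j(x_i)=w_i$ for $i\le n_j$, and put $f_j=f_{j-1}+\eta_j\chi_j$.

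The $f_j$ converge uniformly to a continuous $f$, with $\sup|f-f_j|\le2^{-j}/n_j$. Shifting a standard uniform variable by $\delta$ changes its law by at most $|\delta|$ in total variation. For $Y_i=f(x_i)+W_i$, we thus have $\Prob(\tilde\gamma_{n_j}>-3/4)\ge1-1/j-2^{-j}$, although the index is $-1$. \CQFD

\pf{Proof of Proposition~\ref{example}} We condition on the design. Almost surely, $[0,h]$ contains $m\sim nh$ points, asymptotically half of which lie in $[h/2,h]$. Hence $P_n=\sum_{i\le n,\,x_i\le h}\pi(x_i)\ge cm/\log n$ for some $c>0$ and all large $n$.

Define $Q_n$ and $\Delta_n$ as in the proof of Theorem~\ref{clt}, now with $u_n=2\log(P_n/k)\to\infty$. For $v\ge-1$, the first term of $\Fb$ contributes at most $(mk/P_n^2)e^{-v}=o(1)e^{-v}$ to $\E Q_n(v)$. The second contributes at most $e^{-v/2}$, with equality when $u_n+v\le2/h$.

Since $\E|Q_n(v)-\E Q_n(v)|\le(\E Q_n(v)/k)^{1/2}$, it follows that $Q_n(v)\to e^{-v/2}$ and $\int_0^\infty Q_n(v)dv\to2$ in probability. In particular, $\Delta_n\to0$ in probability, and~(\ref{repr}) gives the result. \CQFD

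\end{document}
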